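# ON EXACT UNIVERSAL UNBIASEDNESS OF DELTA ESTIMATORS WITH RANDOM SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies when a density $f=dP/d\mu$ can be estimated with no bias from a sample of random size. Unbiasedness means that every weighted average of the estimator has the correct expectation. On a countable union of weakly compact classes, an unbiased sequential estimator exists if and only if an unbiased delta estimator exists, and if and only if a maximal function of histograms is integrable. For a nonatomic probability $\mu$ and a class closed under majorization, the exact condition is finite entropy. For such $\mu$, universal unbiasedness in $L_p(\mu)$ is impossible when $p=1$ and possible when $1<p<\infty$, and the best bound on the absolute moments of the weighted averages is a constant of Burkholder. On Hölder balls of non-integer order $s$, with a given expected sample size, unbiasedness is compatible with the minimax $L_p$ rate exactly when $p<(2s+d)/(s+d)$. Regression curves with unknown design have unbiased estimators when $E|Y|\log^+|Y|<\infty$. This extends to responses in a separable reflexive Banach space if and only if the space is UMD.

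**Keywords:** Delta estimators; Exact unbiasedness; Sequential estimation; Entropy; Martingale transforms.

## 1. INTRODUCTION

Let $\mu$ be a $\sigma$-finite measure on $(\mathbb R^d,\mathbb B^d)$, and let $X_1,X_2,\dots$ be independent observations from a probability $P$ with density $f=dP/d\mu$. We write $L_p=L_p(\mu)$ for $1\le p<\infty$, $q$ for the conjugate exponent, and $\langle f,\varphi\rangle=\int f\varphi\,d\mu$. A sequence of generalized kernels $K_m$ defines the delta estimators of Whittle (1958) and Walter and Blum (1979), and their expected values,
$$\frac1n\sum_{i=1}^nK_m(x,X_i),\qquad \alpha_mf(x)=\int K_m(x,z)f(z)\,\mu(dz).$$

Delgado and Vidal (1999) call these estimators universally asymptotically unbiased when $\|\alpha_mf-f\|_p\to0$ for all $f\in L_p$, and they give primitive conditions for this property. Their rates for the bias, and their method for reducing it, need derivatives of $f$. They motivate bias reduction by the weighted averages of nonparametric estimators that occur in semiparametric inference (Robinson (1988), Powell et al. (1989)).

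The theory is asymptotic because, as Rosenblatt (1956) showed, a density cannot be estimated without bias from a sample of fixed size. Rychlik (1995) obtained unbiased kernel estimators by making the sample size random, under conditions on the local behaviour of $f$. His device, a randomized telescoping series, is also the basis of the debiasing methods of McLeish (2011) and Rhee and Glynn (2015); Jacob and Thiery (2015) study it under sign constraints. These constructions use approximations whose errors are absolutely summable, so they depend on the regularity of the target. We know of no published result that covers all the densities in an $L_p$ space.

We ask whether the bias can be removed entirely when nothing is assumed about smoothness. A *sequential estimator* consists of a stopping time $N\ge1$ and a random element $\widehat f$ of $L_p$, which on $\{N\le n\}$ is a Borel function of $(U,X_1,\dots,X_n)$. Here $U$ is an independent randomizing variable, on which $N$ may also depend. We require $N<\infty$ almost surely under each density considered.

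**Definition 1** *A sequential estimator is unbiased in $L_p$ on a class $\mathcal F\subset L_p$ of densities if, for all $f\in\mathcal F$ and all $\varphi\in L_q$,*
$$E_f|\langle\widehat f,\varphi\rangle|<\infty\qquad\text{and}\qquad E_f\langle\widehat f,\varphi\rangle=\langle f,\varphi\rangle. \tag{1}$$
*It is universally unbiased in $L_p$ if this holds for all the densities in $L_p$.*

For $p=1$, (1) gives $E_f\int_A\widehat f\,d\mu=P(A)$ for every Borel set $A$. When $E_f\|\widehat f\|_p<\infty$, it is equivalent to $E_f\widehat f(x)=f(x)$ almost everywhere. We do not require the norm to be integrable, for the reason given in Remark 4.

The central result is that this problem is governed by martingale transforms, even for nonlinear estimators with data-dependent stopping. The negative results are nonlinear counterparts of two facts on Banach spaces: $L_1$ does not embed in a space with an unconditional basis (Pełczyński (1961)), and the Haar system is reproducible (Lindenstrauss and Pełczyński (1971)). The passage to convex combinations used below also comes from that theory; see Haydon et al. (1991).

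Section 2 gives necessary and sufficient conditions for unbiasedness. Section 3 derives the universal results. Section 4 studies rates of convergence, Section 5 contains examples, and Section 6 treats regression. All proofs are in Section 7.

## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR UNBIASEDNESS

Call $N$ an *unbounded independent sample size* if it is independent of the observations and its law, which is known, has unbounded support in $\{1,2,\dots\}$. Choose $n_1<n_2<\cdots$ in that support and put $w_k=\Pr(N=n_k)$. Let $G_0,G_1,\dots$ be kernels with $\sup_z\|G_k(\cdot,z)\|_p<\infty$ for each $k$, and let $\beta_k$ be their integral operators. Consider the delta estimator
$$\widehat f(x)=\frac1N\sum_{i=1}^NL_N(x,X_i),\qquad 
L_n=\begin{cases}G_0+(G_k-G_{k-1})/w_k,& n=n_k,\\ G_0,& n\notin\{n_1,n_2,\dots\}.\end{cases} \tag{2}$$
Write $D_k=n_k^{-1}\sum_{i\le n_k}(G_k-G_{k-1})(\cdot,X_i)$ and $v_k(f)=E_f\|D_k-E_fD_k\|_p$. The following proposition is the telescoping device in the form we need.

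**Proposition 1** *The estimator (2) satisfies (1) at $f$ provided that:*

**B.1.** *For all $\varphi\in L_q$, $\langle\beta_kf,\varphi\rangle\to\langle f,\varphi\rangle$ and $\sum_k|\langle\beta_kf-\beta_{k-1}f,\varphi\rangle|<\infty$.*

**B.2.** $\sum_kv_k(f)<\infty$.

Unbiasedness in $L_1$ is unaffected when $\mu$ is replaced by an equivalent measure. In the rest of this section $\mu$ is therefore a probability. Fix nested finite Borel partitions $\pi_m$ that generate $\mathbb B^d$ up to null sets. The expected histogram is
$$H_mf=\sum_{A\in\pi_m,\ \mu(A)>0}\frac{\int_Af\,d\mu}{\mu(A)}\,I_A .$$

**Theorem 1** *Assume that:*

**C.1.** *The class of densities $\mathcal F$ is a countable union of weakly compact subsets of $L_1$.*

**C.2.** *$\sup_{m,z}\int|K_m(x,z)|\,\mu(dx)<\infty$, and $\|\alpha_mf-f\|_1\to0$ for all $f\in\mathcal F$.*

*Then the following statements are equivalent.*

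(i) *Some sequential estimator is unbiased in $L_1$ on $\mathcal F$.*

(ii) *There are integers $m_1<m_2<\cdots$ such that*
$$\int\sup_kH_{m_k}f\,d\mu<\infty\qquad\text{for all }f\in\mathcal F.$$

(iii) *For every unbounded independent sample size, every $G_0\in\{K_m\}$ and every $\varepsilon>0$, some estimator (2) is unbiased in $L_1$ on $\mathcal F$, where each $G_k$ is a finite convex combination of the $K_m$ and $\sum_kw_k<\varepsilon$.*

**Remark 1** Every closed, convex, uniformly integrable class satisfies C.1. So does the class of all densities in $L_p$, for $p>1$. Condition C.2 is asymptotic unbiasedness together with the bound on the majorized operators used by Delgado and Vidal. Histograms always satisfy it.

**Remark 2** With probability at least $1-\varepsilon$, the estimator in (iii) is the ordinary delta estimator with kernel $G_0$. The sample size may be a Poisson variable conditioned to be positive. It may also equal a given $n$ with probability close to one and have mean at most $n+\varepsilon$. On the exceptional event the estimator can be very large and can take negative values.

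**Remark 3** Terrell and Scott (1992) showed that sufficiently regular density estimators are asymptotically delta estimators. Theorem 1 is an exact statement of that kind. Under C.1, neither nonlinearity nor data-dependent stopping enlarges the family of classes that can be estimated without bias.

## 3. UNIVERSAL UNBIASEDNESS

Let $\mu$ be a probability. The entropy of $f$ is $\int f\log f\,d\mu$, the Kullback–Leibler divergence of $P$ from $\mu$. A density $g$ is *majorized* by $f$ if
$$\int(g-t)^+d\mu\le\int(f-t)^+d\mu\qquad\text{for all }t\ge0.$$
Every class defined by $\int\Psi(f)\,d\mu<\infty$ or by $\int\Psi(f)\,d\mu\le c$, with $\Psi$ convex, is closed under majorization.

**Theorem 2** *Let $\mu$ be a probability.*

(i) *The class of all densities of finite entropy satisfies C.1 and the equivalent statements of Theorem 1.*

(ii) *Let $\mu$ be nonatomic, and let $\mathcal F$ be any class of densities closed under majorization. A sequential estimator unbiased in $L_1$ on $\mathcal F$ exists if and only if every member of $\mathcal F$ has finite entropy.*

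(iii) *If $\mu$ is nonatomic, no sequential estimator with bounded $N$ is unbiased in $L_1$ on the densities bounded by $2$.*

For instance, if $\mu$ is nonatomic and $a\ge0$, the class $\{f:\int f\log^a(e+f)\,d\mu<\infty\}$ has an unbiased estimator exactly when $a\ge1$. Part (iii) extends Rosenblatt's theorem to randomized estimators under Definition 1.

**Remark 4** If $\mu$ is nonatomic, an estimator unbiased on all bounded densities has $E_f\|\widehat f\|_1=\infty$ for one of them. Hence no universal result could hold if Definition 1 required an integrable norm.

The natural measure of size is instead the following analogue of the norm of a majorized operator:
$$M_p(f)=\sup_{\|\varphi\|_q\le1}E_f|\langle\widehat f,\varphi\rangle| .$$
A *transform* of a martingale $g_0,\dots,g_l$ is a sum $\sum_{k=0}^l\epsilon_k(g_k-g_{k-1})$, with $g_{-1}=0$ and constant signs $\epsilon_k=\pm1$. Let $\kappa_p$ be the least constant such that every transform of every nonnegative martingale with finitely many values has $L_p$ norm at most $\kappa_p\|g_l\|_p$. Burkholder (1999) found that
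$$\kappa_p=\frac1{p-1}\quad(1<p\le2),\qquad \kappa_p=p^{1/p}\Big(\frac{p-1}2\Big)^{1-1/p}\quad(2\le p<\infty);$$
see also Osękowski (2012, Chap. 3).

**Theorem 3** *Let $\mu$ be $\sigma$-finite.*

(i) *Let $1<p<\infty$ and $\|\alpha_mf-f\|_p\to0$ for all $f\in L_p$. Suppose that each $K_m$ is bounded and vanishes outside a product of two sets of finite measure. Then statement (iii) of Theorem 1 holds with an estimator that is universally unbiased in $L_p$.*

(ii) *A sequential estimator universally unbiased in $L_1$ exists if and only if $\mu$ is purely atomic.*

(iii) *If $\mu$ is a nonatomic probability and $1<p<\infty$, then*
$$\inf_{(N,\widehat f)}\ \sup_f\ \frac{M_p(f)}{\|f\|_p}=\kappa_p .$$
*The infimum is over the sequential estimators universally unbiased in $L_p$, and the supremum is over the densities in $L_p$.*

**Remark 5** Suppose that the operators with kernels $|K_m|$ are uniformly bounded in $L_p$, which is assumption A.1 of Delgado and Vidal. Then the restriction on the kernels in (i) can always be met by truncation. Let $C_j\uparrow\mathbb R^d$ have finite measure, and replace $K_m$ by $K_mI_{\{|K_m|\le j\}}I_{C_j\times C_j}$. These operators are uniformly bounded and converge strongly to $\alpha_m$ as $j\to\infty$. By separability, a diagonal sequence converges strongly to the identity.

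## 4. GLOBAL RATES OF CONVERGENCE

Derumigny and Schmidt-Hieber (2023) showed, in several nonparametric models, that a small bias forces a large variance. With a random sample size, the cost of a zero bias depends sharply on the exponent of the loss.

Let $\mu$ be Lebesgue measure on $[0,1]^d$. For non-integer $s>0$ and $L>1$, let $\Sigma$ be the set of densities whose Hölder norm of order $s$ is at most $L$. Put
$$\rho=\frac s{2s+d},\qquad p_*=\frac1{1-\rho}=\frac{2s+d}{s+d}.$$

**Theorem 4** (i) *For every $n\ge2$ there is an estimator (2) with $EN\le n$ which is unbiased in $L_1$ on all densities of finite entropy and satisfies*
$$\sup_{f\in\Sigma}\big(E_f\|\widehat f-f\|_p^p\big)^{1/p}\le Cn^{-\rho}\qquad\text{for }1\le p<p_*,$$
*where $C=C(p,s,d,L)$. No sequential estimator with $\sup_\Sigma E_fN\le n$, biased or not, has a maximum risk of smaller order.*

(ii) *If $p\ge p_*$, every sequential estimator unbiased in $L_p$ on $\Sigma$ has $E_fN=\infty$ or $E_f\|\widehat f-f\|_p^p=\infty$ at some $f\in\Sigma$.*

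On $\Sigma$, the estimator in (i) has an integrable norm, so $E_f\widehat f(x)=f(x)$ almost everywhere. Since $p_*<2$, integrated squared error always falls under (ii).

## 5. SOME EXAMPLES

### 5.1. KERNEL ESTIMATORS

Consider Lebesgue densities on $\mathbb R^d$, and kernels $K_m(x,z)=h_m^{-d}K((x-z)/h_m)$ with $K$ integrable, $\int K=1$ and $h_m\to0$. Condition C.2 is preserved on passing to the probability proportional to $(1+\|x\|)^{-d-1}dx$. Theorems 1 and 2 then give a combination of kernel estimators that is unbiased in $L_1$ whenever
$$\int f\log^+f\,dx<\infty\qquad\text{and}\qquad E\log(1+\|X\|)<\infty.$$
If $K$ is bounded and $1<p<\infty$, Theorem 3 applies to these kernels restricted to growing balls, with no condition on the tails.

### 5.2. HISTOGRAM

Here the construction is explicit. Let $\mu$ be a probability and let $G_k$ be the kernel of $H_k$. For $p=1$ we have $v_k(f)\le2(\#\pi_k/n_k)^{1/2}$ for every density. Condition B.1 holds under finite entropy, by Doob's inequality and fact F.1 of Section 7. So (2) is unbiased on all densities of finite entropy as soon as $\sum_k(\#\pi_k/n_k)^{1/2}<\infty$.

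### 5.3. FOURIER SERIES

On $[-\pi,\pi]$, Theorem 3 applies to the Dirichlet kernels for $1<p<\infty$, and Theorem 1 applies to the Fejér kernels. The Fejér estimator is universally asymptotically unbiased in $L_1$. By Theorem 3(ii), no sequential correction makes it universally unbiased there.

## 6. ON UNBIASED ESTIMATION OF REGRESSION CURVES

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Here $X\in\mathbb R^d$, and $Y$ is integrable with values in a separable reflexive Banach space $B$, for instance $B=\mathbb R$. Put $g(x)=E[Y|X=x]$. The regression results of Delgado and Vidal use a known design distribution $P^X$. We leave it unknown and arbitrary.

An estimator $\widehat g$ is now a jointly measurable function of $x$ and of the observed data, belonging almost surely to $L_1(P^X;B)$. It is *unbiased* if
$$E\int\langle\widehat g(x),\varphi(x)\rangle\,P^X(dx)=E\langle Y,\varphi(X)\rangle$$
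for every bounded measurable $\varphi:\mathbb R^d\to B^*$, the expectation on the left being absolutely convergent.

The space $B$ is called UMD if transforms of $B$-valued martingales are uniformly bounded operators in $L_2$. Hilbert spaces and $L_p$ spaces with $1<p<\infty$ are UMD, but not every reflexive space is; see Hytönen et al. (2016, Chap. 4).

**Theorem 5** (i) *Let $B$ be UMD. For every unbounded independent sample size there is an estimator that is unbiased for all laws of $(X,Y)$ with $E\|Y\|\log^+\|Y\|<\infty$.*

(ii) *Let $B=\mathbb R$, and let $\nu$ be a discrete law on $[0,\infty)$ with finite mean and $\int y\log^+y\,d\nu=\infty$. No sequential estimator is unbiased for all laws with $X$ uniform on $[0,1]^d$ and $Y\sim\nu$.*

(iii) *If $B$ is not UMD, no sequential estimator is unbiased for all laws with $X$ uniform on $[0,1]^d$ and $\|Y\|\le1$.*

## 7. PROOFS

We use the following known facts.

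**F.1.** The transforms of a real martingale $(g_k)$ are bounded in $L_1$ if and only if $\sup_k|g_k|\in L_1$. This follows from Khintchine's inequality and Davis (1970). For $1<p<\infty$, their $L_p$ norms are at most $C_p\sup_k\|g_k\|_p$ (Burkholder (1966)).

**F.2.** In a Banach space, the sums $\sum_{k\le l}\pm x_k$ are bounded if and only if $\sum_k|\langle x_k,\varphi\rangle|<\infty$ for every functional $\varphi$. If the space is weakly sequentially complete, $\sum_kx_k$ then converges in norm, by the Orlicz–Pettis theorem. This applies to $L_p$, and to $L_1(B)$ for reflexive $B$. See Diestel and Uhl (1977).

**F.3.** On a probability space, a linear operator $T$ that is bounded in $L_2$ and of weak type $(1,1)$ satisfies Zygmund's inequality $\|Tg\|_1\le C(1+\int|g|\log^+|g|)$. The constant depends only on the two bounds, and the functions may be vector valued.

**F.4.** A UMD space has Rademacher type greater than one, and its martingale transforms are uniformly of weak type $(1,1)$. To verify the UMD property it suffices to consider dyadic martingales. See Burkholder (1981) and Hytönen et al. (2016).

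### 7.1. PROOFS OF SECTION 2

**PROOF OF PROPOSITION 1.**

We have $\widehat f=N^{-1}\sum_{i\le N}G_0(\cdot,X_i)+\sum_kI_{\{N=n_k\}}D_k/w_k$ and $E_fD_k=\beta_kf-\beta_{k-1}f$. Since $N$ is independent of the data,
$$E_f|\langle\widehat f,\varphi\rangle|\le E_f|\langle G_0(\cdot,X_1),\varphi\rangle|+\sum_k|\langle\beta_kf-\beta_{k-1}f,\varphi\rangle|+\|\varphi\|_q\sum_kv_k(f). \tag{3}$$
This is finite, so expectations can be taken term by term. The resulting series telescopes to $\langle f,\varphi\rangle$. ■

**PROOF OF THEOREM 1.**

We need three lemmas, in which $\mu$ is a probability.

**Lemma 1** *Let $\mathcal G$ be a uniformly integrable class of densities, and let $V$ be a bounded Borel function of $j$ observations with values in a separable Banach space. Then $f\mapsto E_fV$ is continuous from the weak $L_1$ topology of $\mathcal G$ to the norm topology. If $j=1$, then*
$$\sup_{f\in\mathcal G}E_f\Big\|\frac1n\sum_{i\le n}V(X_i)-E_fV\Big\|\to0 .$$

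**Proof.** The product densities $f^{\otimes j}$, $f\in\mathcal G$, are uniformly integrable. Also, $V$ is a limit in $\mu^{\otimes j}$-measure of uniformly bounded functions $V'$, each a finite sum of vectors times indicators of measurable rectangles. Hence $\sup_{\mathcal G}E_f\|V-V'\|$ can be made arbitrarily small. Both assertions are immediate for $V'$, and they pass to $V$. ■

Given a sequential estimator, define the increasing events and the truncated means
$$\Omega_j=\{N\le j,\ \|\widehat f\|_p\le j\},\qquad T_jf=E_f[\widehat f\,I_{\Omega_j}],\qquad j\ge0.$$
Thus $T_0=0$. The maps $T_j$ need not be linear. Lemma 1 applies to each of them after integrating out $U$.

**Lemma 2** *If (1) holds at $f$, then $M_p(f)<\infty$ and $\|T_jf-f\|_p\to0$. Moreover, for all increasing indices $j_k\ge0$ and all signs,*
$$\Big\|\sum_{k\le l}\epsilon_k(T_{j_k}f-T_{j_{k-1}}f)\Big\|_p\le M_p(f). \tag{4}$$

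**Proof.** The map $\varphi\mapsto\langle\widehat f,\varphi\rangle$, from $L_q$ to the integrable random variables, has a closed graph. So $M_p(f)<\infty$. The events $\Omega_{j_k}\setminus\Omega_{j_{k-1}}$ are disjoint, which gives (4) by duality. By F.2, $T_jf$ converges in norm. Its weak limit is $f$, by (1) and dominated convergence. ■

Write $\mathcal F=\bigcup_k\mathcal F_k$ with $\mathcal F_k$ increasing and weakly compact. By the Dunford–Pettis theorem, each $\mathcal F_k$ is uniformly integrable.

**Lemma 3** *If a sequential estimator is unbiased in $L_1$ on $\mathcal F$, there are integers $0=m_0<m_1<\cdots$ with the following property. Every $f\in\mathcal F$ has indices $j_k\in(m_{k-1},m_k]$ such that*
$$\sum_k\|T_{j_k}f-H_{j_k}f\|_1<\infty.$$
*Consequently, the martingale $(H_{j_k}f)_k$ has transforms bounded in $L_1$.*

**Proof.** Both $T_jf$ and $H_jf$ converge to $f$ in norm. Once $m_{k-1}$ is chosen, the sets
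$$\{f\in\mathcal F_k:\|T_jf-H_jf\|_1<2^{-k}\},\qquad j>m_{k-1},$$
therefore cover $\mathcal F_k$. They are relatively weakly open by Lemma 1. Let $m_k$ be the largest index in a finite subcover. A given $f$ belongs to $\mathcal F_k$ for all large $k$, which proves the first assertion. The second follows from (4). ■

*(i) implies (ii).* Take the sequence $(m_k)$ of Lemma 3 and fix $f\in\mathcal F$. Put $f_k^*=\max_{l\le k}H_{j_l}f$. By F.1, $f^*=\sup_kf_k^*$ is integrable.

The indices $j_k$ depend on $f$, and we must replace them by the $m_k$. Since $j_k\le m_k<j_{k+1}$,
$$H_{m_k}f=H_{m_k}H_{j_{k+1}}f\le H_{m_k}f^*_{k+1}=f_k^*+H_{m_k}(f^*_{k+1}-f^*_k).$$
The last terms are nonnegative, and their integrals add up to at most $\int f^*d\mu$. Hence
$$\int\sup_kH_{m_k}f\,d\mu\le2\int f^*d\mu<\infty .$$

*(ii) implies (iii).* Put $S_l=H_{m_l}$ and $\psi_l(f)=\|\alpha_lf-S_lf\|_1$. By C.2 and Lemma 1, the functions $\psi_l$ are uniformly bounded and weakly continuous on each $\mathcal F_k$, and they tend to zero pointwise. They are therefore weakly null in $C(\mathcal F_k)$. Mazur's theorem gives successive finite blocks of integers $J_1<J_2<\cdots$, and weights $a_l\ge0$ adding up to one on each block, such that
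$$\sup_{f\in\mathcal F_k}\sum_{l\in J_k}a_l\psi_l(f)\le2^{-k}. \tag{5}$$
Set $G_k=\sum_{l\in J_k}a_lK_l$ for $k\ge1$.

Fix $f\in\mathcal F$ and $\varphi\in L_\infty$. The numbers $s_l=\langle S_lf,\varphi\rangle$ converge to $\langle f,\varphi\rangle$. By (ii), F.1 and F.2, they have finite total variation. The block averages $\bar s_k=\sum_{J_k}a_ls_l$ have no greater variation, since they are the expected values of a random subsequence with one term from each block. By (5),
$$|\langle\beta_kf,\varphi\rangle-\bar s_k|\le2^{-k}\|\varphi\|_\infty$$
for all large $k$. Thus B.1 holds.

By Lemma 1, we can choose $n_k$ in the support of $N$ so large that $v_k\le2^{-k}$ on $\mathcal F_k$ and $\Pr(N\ge n_1)<\varepsilon$. Then B.2 holds on $\mathcal F$, and Proposition 1 applies.

Finally, (iii) trivially implies (i). ■

### 7.2. PROOFS OF SECTION 3

A nonatomic Borel probability on $\mathbb R^d$ is isomorphic, up to null sets, to Lebesgue measure $\lambda$ on $[0,1]$. In that case we work on $[0,1]$ and use the dyadic partitions.

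Given $0=m_0<m_1<\cdots$, let $\theta(x)$ be the number whose $k$th binary digit is digit $m_{k-1}+1$ of $x$. The map $\theta$ preserves $\lambda$, and every integrable $u$ satisfies
$$H_j(u\circ\theta)=(H_ku)\circ\theta,\qquad m_{k-1}<j\le m_k. \tag{6}$$

**PROOF OF THEOREM 2.**

(i) The sets $\{f:\int f\log f\,d\mu\le k\}$ are convex, closed and uniformly integrable, hence weakly compact. Doob's $L\log L$ inequality gives statement (ii) of Theorem 1 with $m_k=k$.

(ii) Sufficiency follows from (i). Conversely, suppose that an unbiased estimator exists, and let $f\in\mathcal F$. The densities majorized by $f$ form a convex, closed, uniformly integrable subset of $\mathcal F$. Theorem 1 provides a sequence $(m_k)$ for this subset.

Let $u$ be the nonincreasing rearrangement of $f$. Then $u\circ\theta$ belongs to the subset, so $\sup_kH_ku$ is integrable by (6). We conclude with the classical reverse maximal inequality (compare Stein (1969)). If $2^{-k-1}\le t<2^{-k}$, then $H_ku(t)\ge(2t)^{-1}\int_0^tu$. Also $tu(t)\le1$. Therefore
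$$\int_0^1\sup_{k\ge0}H_ku\,dt\ \ge\ \frac12\int_0^1u(t)\log\frac1t\,dt\ \ge\ \frac12\int_0^1u\log^+u\,dt, \tag{7}$$
and $f$ has finite entropy.

(iii) Suppose that $N\le n$, and let $r_i$ be the Rademacher functions. Since $1+r_i\to1$ weakly, Lemmas 1 and 2 let us choose, alternately, indices $j_0<j_1<\cdots$ and distinct densities $f_k=1+r_{i_k}$ with
$$\|T_{j_{k-1}}1-1\|_1<2^{-k},\qquad\|T_{j_{k-1}}f_k-1\|_1<2^{-k},\qquad\|T_{j_k}f_k-f_k\|_1<2^{-k}.$$
For $n$ observations, the likelihood ratio of $f_k$ to the constant density is at most $2^n$. Hence
$$|\langle T_{j_k}f_k-T_{j_{k-1}}f_k,\varphi\rangle|\le2^nE_1\big[|\langle\widehat f,\varphi\rangle|\,I_{\Omega_{j_k}\setminus\Omega_{j_{k-1}}}\big].$$
Summing over $k$ gives $\|\sum_{k\le l}r_{i_k}\|_1\le2^nM_1(1)+2$ for all $l$. This is impossible, because the left side is of order $\sqrt l$. ■

**PROOF OF REMARK 4.**

If $E_f\|\widehat f\|_1<\infty$, the increments of $T_jf$ are summable in norm. If this held for all bounded densities, Lemma 3 and (6) would give $\sum_k\|H_ku-H_{k-1}u\|_1<\infty$ for every bounded density $u$.

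Take for $u$ the limit of the martingale $1+\sum_{i\le k}r_i/(8i)$, stopped when it leaves $[1/2,3/2]$. By Kolmogorov's inequality, it is never stopped on a set of measure at least $1/2$. Its $k$th increment thus has norm at least $1/(16k)$, a contradiction. ■

**PROOF OF THEOREM 3.**

(i) Split $\mathbb R^d$ into Borel sets $A_1,A_2,\dots$ of finite measure, and take partitions $\pi_l$ generating $\mathbb B^d$. Let $S_lf$ be the average of $f$ on each nonnull set $A\cap A_i$ with $A\in\pi_l$ and $i\le l$, and zero elsewhere. Then $S_lf\to f$ in $L_p$. Applying F.1 on each $A_i$ shows that the sums $\sum\pm(S_lf-S_{l-1}f)$ have norm at most $C_p\|f\|_p$.

The $S_l$ have finite rank. The $\alpha_l$ are uniformly bounded by the Banach–Steinhaus theorem. They are also compact: if $f_i\to0$ weakly, then $\alpha_lf_i\to0$ pointwise and boundedly, with support in a fixed set of finite measure.

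So $\psi_l(f)=\|\alpha_lf-S_lf\|_p$ is weakly continuous on the balls of $L_p$, which are weakly compact. The construction in (5), with the ball of radius $k$ in place of $\mathcal F_k$, gives kernels satisfying B.1 for every density in $L_p$.

Each $G_k-G_{k-1}$ is bounded and has support of finite measure. Hence $v_k(f)\le c_kn_k^{-1/2}$, with $c_k$ independent of $f$. Large values of $n_k$ give B.2 and $\sum_kw_k<\varepsilon$.

(ii) If $\mu$ is purely atomic, $I_{\{x=X_1\}}/\mu(\{X_1\})$ is unbiased. Otherwise there is a set $C$ without atoms such that $0<\mu(C)<\infty$. Restricting the densities and the estimator to $C$ contradicts Theorem 2(ii).

(iii) For the upper bound, use $G_0\equiv1$ and histogram kernels, with $n_k$ so large that $\sum_kv_k\le\delta$ for all densities. The sequence $1,H_1f,H_2f,\dots$ is a nonnegative martingale. So (3) gives $M_p(f)\le\kappa_p\|f\|_p+\delta$. Since $\|f\|_p\ge1$, the infimum is at most $\kappa_p$.

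For the lower bound, take any universally unbiased estimator. Take also a nonnegative martingale with indices $0,\dots,l$, mean one and finitely many values. By successive quantile transformations, its $k$th term can be written as $F_k(\xi_0,\dots,\xi_k)$, where the $\xi_i$ are independent uniform variables and integration of $F_k$ in its last argument gives $F_{k-1}$. As $\mu$ is nonatomic, we can define an infinite sequence of such variables $\xi_i$ on $(\mathbb R^d,\mu)$.

Fix $\delta>0$. We construct increasing indices $i_k$ and $j_k$ such that the densities $g_k=F_k(\xi_{i_0},\dots,\xi_{i_k})$ satisfy
$$\|T_{j_a}g_k-g_a\|_p<\delta,\qquad0\le a\le k. \tag{8}$$
For $k=0$ this follows from Lemma 2. Suppose that it holds for $k-1$. As $i_k\to\infty$, the bounded densities $g_k$ converge weakly to $g_{k-1}$. By Lemma 1, a large $i_k$ gives (8) for all $a<k$. By Lemma 2, a large $j_k$ then gives it for $a=k$.

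Now (4) and (8) yield
$$M_p(g_l)\ge\Big\|\sum_{k=0}^l\epsilon_k(g_k-g_{k-1})\Big\|_p-2(l+1)\delta .$$
The vector $(g_0,\dots,g_l)$ has the law of the given martingale. Divide by $\|g_l\|_p$, let $\delta\to0$, and take the supremum over martingales and signs. ■

### 7.3. PROOFS OF SECTION 4

**PROOF OF THEOREM 4.**

*Construction.* Put $n_k=2^k\lfloor n/2\rfloor$ for $k\ge0$. Let $N=n_k$ with probability $w_k=2^{-k}/(k(k+1))$ for $k\ge1$, and let $N=n_0$ otherwise. Then $EN\le2n_0\le n$.

Define the integer $l_k$ by $2^{l_k}\le n_k^{1/(2s+d)}<2^{l_k+1}$. Let $G_k$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$, on the dyadic cubes of side $2^{-l_k}$.

Since $\|G_k(\cdot,z)\|_2^2\le C2^{l_kd}$, every density satisfies
$$E_f\|D_k-E_fD_k\|_2^2\le Cn_k^{-2\rho}.$$
This gives B.2 for $p\le2$. On $\Sigma$, Taylor's formula gives $\|\beta_kf-f\|_2\le Cn_k^{-\rho}$, and so $E_f\|D_k\|_2^2\le Cn_k^{-2\rho}$. Therefore, for $p\le2$,
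$$E_f\|\widehat f-f\|_p^p\le Cn^{-\rho p}+C\sum_{k\ge1}w_k^{1-p}n_k^{-\rho p}.$$
This is $O(n^{-\rho p})$ when $p-1<\rho p$, that is, when $p<p_*$.

*Unbiasedness.* A finite sum $T=\sum\pm(\beta_k-\beta_{k-1})$ is a contraction of $L_2$, because the projections are nested. It is also of weak type $(1,1)$, uniformly in the signs and the number of terms.

To see this, take the dyadic Calderón–Zygmund cubes $Q$ of $f$ at a level $t>\|f\|_1$. On each $Q$, replace $f$ by its projection onto the polynomials of degree at most $\lfloor s\rfloor$. The resulting function is bounded by $Ct$ and has $L_1$ norm at most $C\|f\|_1$, so the $L_2$ bound controls it. The remainder on $Q$ is annihilated by the projections at the scale of $Q$ and at coarser scales. Its finer projections are supported in $Q$. The cubes have total measure at most $\|f\|_1/t$, which proves the weak type.

Since $\beta_kf\to f$ in $L_1$, F.3 and F.2 now give B.1 for every density of finite entropy.

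*Lower bound.* We use Assouad's argument with one prior for all sample sizes. Let $\omega\ne0$ be smooth, with zero integral and support inside the unit cube. Put
$$f(x)=1+c\sum_{j\ge0}\ \sum_{a\in\{0,\dots,2^j-1\}^d}2^{-js}\epsilon_{ja}\,\omega(2^jx-a),$$
with independent symmetric signs. As $s$ is not an integer, a small $c$ ensures that $f\in\Sigma$ and $f\ge1/2$.

Given $n$, let $j$ be the least integer with $2^{j(2s+d)}\ge n$, and condition on the signs at all other scales. Changing one sign $\epsilon_{ja}$ produces a squared Hellinger distance of at most $Cc^2/n$. For small $c$, the two laws of $n$ observations are then within $1/2$ in total variation.

From any estimator $\widetilde f$, guess $\epsilon_{ja}$ by taking the alternative that is closer in $L_1$ on the corresponding cube. Each guess is wrong with probability at least $1/4$. A wrong guess contributes at least $c2^{-j(s+d)}\|\omega\|_1$ to the error. With probability at least $1/8$, the proportion of wrong guesses is at least $1/8$. Hence there is $c'>0$ such that, under the prior,
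$$\Pr\big(\|\widetilde f-f\|_1\ge c'n^{-\rho}\big)\ge1/8 \tag{9}$$
for every $n$ and every randomized estimator based on $n$ observations.

If $\sup_\Sigma E_fN\le n$, then $\Pr(N>16n)\le1/16$. Applying (9) with $16n$ observations completes the proof of (i).

*Part (ii).* Suppose that both expectations are finite at every $f\in\Sigma$. Then $\widehat f$ has mean $f$ and a finite moment of order $p_*$ in $L_{p_*}$, a space of type $p_*\in(1,2)$. By de Acosta (1981), sums of $m$ independent copies of a centered vector with such a moment in such a space are $o(m^{1/p_*})$ almost surely. So the average of $m$ independent copies of $\widehat f$ has error $o(m^{-\rho})$ almost surely.

Run the estimator repeatedly on fresh data, and let $\widetilde f_n$ be the average of the runs completed within the first $n$ observations. Their number is almost surely asymptotic to $n/E_fN$. Thus $n^\rho\|\widetilde f_n-f\|_1\to0$ almost surely for every $f\in\Sigma$. Integrating over the prior contradicts (9). ■

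### 7.4. PROOFS OF SECTION 6

**PROOF OF THEOREM 5.**

(i) Take nested finite partitions $\pi_k$ generating $\mathbb B^d$, and let $H_k$ be the corresponding conditional expectations under $P^X$. Put $t_k=e^{k^2}$. On each cell of $\pi_k$, let $\widehat g_k$ be the average of $Y_iI_{\{\|Y_i\|\le t_k\}}$ over those of the first $n_k$ observations that fall in the cell. Let it be zero on empty cells, and set $\widehat g_0=0$.

By F.4, the mean of $m$ independent copies of a vector in the unit ball of $B$ has expected error at most $Cm^{-a}$, for some $a>0$. If $N_A$ is the number of observations in the cell $A$, it follows that
$$E\|\widehat g_k-H_kg\|_{L_1(P^X;B)}\le k^{-2}E\|Y\|\log^+\|Y\|+Ct_k\sum_{A\in\pi_k}P^X(A)\,E(1\vee N_A)^{-a}.$$
The last sum tends to zero as $n_k\to\infty$, uniformly in $P^X$, as one sees by treating separately the cells with $P^X(A)\le n_k^{-1/2}$. Choose $n_k$ in the support of $N$ so that the second term is at most $2^{-k}$. The errors are then summable.

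By Jensen's inequality, $\|g\|\log^+\|g\|$ is integrable. Hence F.4, F.3 and F.2 give
$$\sum_k\Big|\int\langle H_kg-H_{k-1}g,\varphi\rangle\,dP^X\Big|<\infty$$
for every bounded $\varphi$. Also $H_kg\to g$ in $L_1(P^X;B)$. As in Proposition 1, the estimator $\widehat g=\sum_kI_{\{N=n_k\}}(\widehat g_k-\widehat g_{k-1})/w_k$ is unbiased.

For the other two parts we identify the design space with $([0,1],\lambda)$ and use the next lemma.

**Lemma 4** *Let $u\in L_1(\lambda;B)$ have a discrete law $\nu$. If some sequential estimator is unbiased for all laws with marginals $\lambda$ and $\nu$, then the transforms of $(H_ku)$ are bounded in $L_1(\lambda;B)$.*

**Proof.** These laws have densities $h(x,y)\le1/\nu(\{y\})$ with respect to $\lambda\otimes\nu$. Since their second marginal is fixed, the densities form a uniformly integrable set. This set is convex and closed, hence weakly compact.

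Let $g_h$ be the regression function under $h$. The map $h\mapsto H_jg_h$ is weak-to-norm continuous, because $\int\|y\|\,d\nu<\infty$. The truncated means of $\widehat g$ are continuous by Lemma 1. They converge to $g_h$ and satisfy (4), by the proof of Lemma 2 in $L_1(\lambda;B)$.

The proof of Lemma 3 therefore applies. It gives $(m_k)$ such that, for each $h$, some martingale $(H_{j_k}g_h)$ with $m_{k-1}<j_k\le m_k$ has bounded transforms. Apply this to $Y=u(\theta(X))$ and use (6). ■

(ii) Let $u$ be the nonincreasing function with law $\nu$. An unbiased estimator would make $\sup_kH_ku$ integrable, by Lemma 4 and F.1. This contradicts (7), applied to $u/\int u$.

(iii) Suppose first that every transform of every finite $B$-valued dyadic martingale $(g_k)_{k\le l}$ with $g_0=0$ has $L_1$ norm at most $C\|g_l\|_\infty$. Burkholder's extrapolation argument, which we recall, shows that $B$ is then UMD.

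Let $(h_k)$ be the partial sums of a transform, and let stars denote maxima of norms. For $t>0$ and $0<\delta<1/2$, put
$$\tau=\min\{k:\|h_k\|>t\},\qquad\sigma=\min\{k:\|g_k\|>\delta t\ \text{ or }\ \|g_{k+1}-g_k\|>2\delta t\}.$$
Both are stopping times, since the norm of a dyadic increment is known one step ahead. The martingale $\sum_{\tau<k\le\sigma}(g_k-g_{k-1})$ is bounded by $4\delta t$. On $\{h^*>3t,\ g^*\le\delta t\}$, some partial sum of its transform has norm greater than $t$.

Apply the assumed bound and Doob's inequality on each dyadic interval where $\tau$ stops. This gives
$$\lambda(h^*>3t,\ g^*\le\delta t)\le4C\delta\,\lambda(h^*>t).$$
Integration against $2t\,dt$, with $\delta$ small, gives $\|h^*\|_2\le C'\|g^*\|_2\le2C'\|g_l\|_2$. By F.4, $B$ is UMD.

Consequently, if $B$ is not UMD, then for each $i\ge1$ there is a dyadic step function with mean zero, bounded by one, which has a transform of $L_1$ norm at least $4^i$. Let $u$ consist of a rescaled copy of the $i$th function on $[2^{-i},2^{1-i})$, for every $i$. Then $\|u\|\le1$, the law of $u$ is discrete, and $(H_ku)$ has transforms of $L_1$ norm at least $2^i$ for all $i$. By Lemma 4, no unbiased estimator exists. ■

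## 8. REFERENCES

Burkholder, D. L. (1966): "Martingale transforms". *Annals of Mathematical Statistics*, **37**, 1494-1504.

Burkholder, D. L. (1981): "A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional". *Annals of Probability*, **9**, 997-1011.

Burkholder, D. L. (1999): "Some extremal problems in martingale theory and harmonic analysis". In: *Harmonic Analysis and Partial Differential Equations*, 99-115. University of Chicago Press, Chicago.

Davis, B. (1970): "On the integrability of the martingale square function". *Israel Journal of Mathematics*, **8**, 187-190.

de Acosta, A. (1981): "Inequalities for B-valued random vectors with applications to the strong law of large numbers". *Annals of Probability*, **9**, 157-161.

Delgado, M. A. and J. M. Vidal (1999): "On universal unbiasedness of delta estimators". *Working Paper 99-37*, Universidad Carlos III de Madrid.

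Derumigny, A. and J. Schmidt-Hieber (2023): "On lower bounds for the bias-variance trade-off". *Annals of Statistics*, **51**, 1510-1533.

Diestel, J. and J. J. Uhl (1977): *Vector Measures.* American Mathematical Society, Providence.

Haydon, R., E. Odell and H. Rosenthal (1991): "On certain classes of Baire-1 functions with applications to Banach space theory". *Lecture Notes in Mathematics*, **1470**, 1-35. Springer, Berlin.

Hytönen, T., J. van Neerven, M. Veraar and L. Weis (2016): *Analysis in Banach Spaces, Vol. I.* Springer, Cham.

Jacob, P. E. and A. H. Thiery (2015): "On nonnegative unbiased estimators". *Annals of Statistics*, **43**, 769-784.

Lindenstrauss, J. and A. Pełczyński (1971): "Contributions to the theory of the classical Banach spaces". *Journal of Functional Analysis*, **8**, 225-249.

McLeish, D. (2011): "A general method for debiasing a Monte Carlo estimator". *Monte Carlo Methods and Applications*, **17**, 301-315.

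Osękowski, A. (2012): *Sharp Martingale and Semimartingale Inequalities.* Birkhäuser, Basel.

Pełczyński, A. (1961): "On the impossibility of embedding of the space L in certain Banach spaces". *Colloquium Mathematicum*, **8**, 199-203.

Powell, J. L., J. H. Stock and T. M. Stoker (1989): "Semiparametric estimation of index coefficients". *Econometrica*, **57**, 1403-1430.

Rhee, C.-H. and P. W. Glynn (2015): "Unbiased estimation with square root convergence for SDE models". *Operations Research*, **63**, 1026-1043.

Robinson, P. M. (1988): "Root-N-consistent semiparametric regression". *Econometrica*, **56**, 931-954.

Rosenblatt, M. (1956): "Remarks on some nonparametric estimates of a density function". *Annals of Mathematical Statistics*, **27**, 832-837.

Rychlik, T. (1995): "A class of unbiased kernel estimates of a probability density function". *Applicationes Mathematicae*, **22**, 485-497.

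Stein, E. M. (1969): "Note on the class L log L". *Studia Mathematica*, **32**, 305-310.

Terrell, G. R. and D. W. Scott (1992): "Variable kernel density estimation". *Annals of Statistics*, **20**, 1236-1265.

Walter, G. and J. R. Blum (1979): "Probability density estimation using delta sequences". *Annals of Statistics*, **7**, 328-340.

Whittle, P. (1958): "On the smoothing of probability density functions". *Journal of the Royal Statistical Society, Ser. B*, **20**, 334-343.
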